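# The Price of Pooling in Sufficient Dimension Reduction for Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu, Zhu and Fan (2022) estimate a central subspace shared by $m$ heterogeneous nodes, and find in a bootstrap experiment that the distributed estimate is more stable than the pooled one. We ask how large the advantage can be with $N$ observations on $p$ normal predictors. Firstly, for fixed $m\ge2$, every estimator that ignores the node labels has worst-case error of order at least $N^{-1/(4m-2)}$, whereas one round of communication gives $(p/N)^{1/2}$. This holds even if the predictor distributions are known and differ only slightly, either in their means or in their covariances. Secondly, the exponent is exact for identity covariances. For fixed $m$, a small fixed lower bound on the average signal, and unknown means in a ball of sufficiently small radius $\delta$, the pooled minimax rate is
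$$(p/N)^{1/2}+\min\{\delta,\ (p/N)^{1/4}+N^{-1/(4m-2)}\}.$$
Finally, two examples show that the pooled distribution may fail to identify the subspace outside this class.

## 1 When the Node Labels are Discarded

Suppose that $N=mn$ independent observations $(\mathbf x_{i,j},Y_{i,j})\in\mathbb R^p\times\mathbb R$ are stored at $m$ nodes, and are identically distributed within each node. Xu, Zhu and Fan (2022) study the model
$$F_j(Y_{i,j}\mid \mathbf x_{i,j})=F_j(Y_{i,j}\mid \mathbf B^{\mathrm T}\mathbf x_{i,j}),\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1.1}$$
The $p\times d$ matrix $\mathbf B$ has orthonormal columns and is common to all nodes. The conditional distributions $F_j$ and the predictor distributions may vary. The loss is $\mathrm{dist}(\widehat{\mathbf B},\mathbf B)=\|\widehat{\mathbf B}\widehat{\mathbf B}^{\mathrm T}-\mathbf B\mathbf B^{\mathrm T}\|_F$.

Their procedure aggregates local estimates from sliced inverse regression (Li, 1991) or cumulative slicing estimation (Zhu et al., 2010). Sections S4 and S5 of their Supplement bound its error by a multiple of $(dp/N)^{1/2}+d^{1/2}p/n$. Section S2 suggests, on the evidence of the American Gut data, that it may be preferable to its pooled version.

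It is easy to see that pooled inverse regression can be biased, since mixing destroys the linearity condition. We ask whether any other use of the pooled sample can repair the damage. A *pooled estimator* is an arbitrary, possibly randomized, function of the $N$ observations listed in uniformly random order. It has unlimited communication and computation, and lacks only the node labels.

Inverse regression with observed subpopulations was developed by Chiaromonte et al. (2002) and Ni and Cook (2006). For unobserved ones, Luo and Guo (2023) obtain root-$N$ consistency when the predictors follow a mixture and the response obeys a single regression, and Yan et al. (2025) analyze a mixture of principal fitted component models. Lin et al. (2021) and Huang et al. (2023) give minimax theory for a single population. We know of no earlier minimax rate for (1.1) without labels.

The closest results concern finite mixtures. Heinrich and Kahn (2018) and Wu and Yang (2020) show that an $m$-point mixing distribution is estimable at the rate $N^{-1/(4m-2)}$. Doss et al. (2023) obtain $(p/N)^{1/4}+N^{-1/(4m-2)}$ for normal location mixtures in dimension $p$. The same exponents appear below, but those results do not imply ours. Their lower bounds vary the mixing distribution, while in our Theorems 1 and 2 the predictor mixture is known and the target is shared by all components. Their upper bounds need parametric components, while each $F_j$ here is arbitrary.

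We borrow polynomial interpolation from Wu and Yang (2020), the preliminary projection from Doss et al. (2023), and a comparison of shuffled and independent samples from Han and Niles-Weed (2024). The new ingredient is that, in the Fourier domain, tilting $\mathbf B$ acts as an *imaginary* shift of the node means.

## 2 Pooled Dimension Reduction Revisited

Let $d<p\le N$, with $d$ known. Partition the real line into $H\ge d+1$ fixed nonempty slices, and let $\mathbf T(Y)\in\{0,1\}^H$ be the vector of slice indicators. We impose two conditions.

**(C1)** Model (1.1) holds, and $\mathbf x_{i,j}\sim N(\boldsymbol\mu_j,\boldsymbol\Sigma_j)$.

**(C2)** Let $\mathbf K_j=\boldsymbol\Sigma_j^{-1}\mathrm{cov}\{\mathbf x_{i,j},\mathbf T(Y_{i,j})\}$. The $d$th singular value of $\mathbf K=m^{-1}\sum_j\mathbf K_j$ is at least $c_0$.

Under (C1), the columns of each $\mathbf K_j$ lie in $\mathrm{span}(\mathbf B)$. Condition (C2) excludes the trivial failure in which the signals of different nodes cancel. We fix $0<c_0\le10^{-4}/d$. This numerical restriction is not optimized, and the upper bounds hold for every $c_0\in(0,1]$.

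Write $\|\cdot\|$ for the Euclidean or spectral norm. Among the models satisfying (C1) and (C2), define
$$\mathcal P(\delta)=\{\boldsymbol\Sigma_j=\mathbf I,\ \|\boldsymbol\mu_j\|\le\delta\text{ for all }j\},\qquad \mathcal Q(\delta)=\{\boldsymbol\mu_j=\mathbf 0,\ \|\boldsymbol\Sigma_j-\mathbf I\|\le\delta\text{ for all }j\}.$$
For either class, $\mathcal R_{\rm pool}$ denotes the infimum over pooled estimators of the supremum of $E\,\mathrm{dist}(\widehat{\mathbf B},\mathbf B)$.

The benchmark with labels is routine. Node $j$ sends $\boldsymbol\Sigma_j^{-1}$ times the unbiased sample covariance of $\mathbf x$ and $\mathbf T(Y)$, at a cost of $pH$ numbers. The central node takes the top $d$ left singular vectors of the average.

**Proposition 1.** *Assume (C1), (C2) and $n\ge2$. If the $\boldsymbol\Sigma_j$ are known and have eigenvalues in $[1/2,2]$, this estimate has risk at most $C(p/N)^{1/2}$, where $C$ depends only on $d$ and $c_0$.*

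**Theorem 1.** *There is an absolute constant $c>0$ such that, for all integers $2\le k\le m$ and all $\delta>0$,*
$$\mathcal R_{\rm pool}\{\mathcal P(\delta)\}\ge c\,k^{-2}\min\{\delta,\ N^{-1/(4k-2)}\}.$$
*The bound remains true if the means are known and every $\mathbf K_j$ satisfies (C2) by itself.*

For fixed $\delta$, two nodes already force an error of order $N^{-1/6}$, and three force $N^{-1/10}$. If $m\to\infty$, however slowly, no pooled estimator has a polynomial rate. When $d=1$, the models in the proof have a binary response and smooth, strictly increasing regression functions. As usual in minimax theory, they depend on $N$.

One might hope to avoid the loss by centering each node before pooling. Unequal covariances bring it back.

**Theorem 2.** *For all integers $2\le k\le m$ and all $\delta>0$,*
$$\mathcal R_{\rm pool}\{\mathcal Q(\delta)\}\ge c_k\min\{\delta,\ N^{-1/(4k-2)}\},$$
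*where $c_k>0$ depends only on $k$. The bound remains true if the covariances are known and every $\mathbf K_j$ satisfies (C2) by itself.*

Both proofs also cover $N$ independent draws from the mixture of the populations. The guarantee of Xu, Zhu and Fan (2022) therefore cannot be extended from heterogeneity *between* nodes to heterogeneity *within* nodes. If every storage node samples from an equal mixture of $k$ such populations, the two lower bounds apply to all estimators, distributed or not.

We next show that Theorem 1 is sharp. For a model in $\mathcal P(\delta)$ and $\mathbf z\in\mathbb C^p$, define
$$\boldsymbol\Psi(\mathbf z)=m^{-1}\sum_{j=1}^mE\{\mathbf T(Y_{i,j})\exp(\mathbf z^{\mathrm T}\mathbf x_{i,j}-\mathbf z^{\mathrm T}\mathbf z/2)\}.$$
Within a node, $(\mathbf I-\mathbf B\mathbf B^{\mathrm T})\mathbf x$ is independent of $(\mathbf B^{\mathrm T}\mathbf x,Y)$. Hence there are entire functions $\mathbf h_j$ such that
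$$\boldsymbol\Psi(\mathbf z)=\sum_{j=1}^me^{\mathbf z^{\mathrm T}\boldsymbol\mu_j}\mathbf h_j(\mathbf B^{\mathrm T}\mathbf z). \tag{2.1}$$
Because $\|\mathbf T\|=1$, we also have
$$\|\boldsymbol\Psi(\mathbf z)\|\le\exp(\delta\|\mathrm{Re}\,\mathbf z\|+\|\mathrm{Im}\,\mathbf z\|^2/2). \tag{2.2}$$
Let $|\mathbf G|_r$ be the supremum of $\|\mathbf G(\mathbf z)\|$ over the complex ball $\|\mathbf z\|\le r$. For a real unit vector $\mathbf u$, with directional derivative $\partial_{\mathbf u}$, put
$$Q(\mathbf u)=\min_{\mathbf b\in[-1,1]^m}\Big|\prod_{l=1}^m(\partial_{\mathbf u}-b_l)\boldsymbol\Psi\Big|_2. \tag{2.3}$$
If $\delta\le1$ and $\mathbf B^{\mathrm T}\mathbf u=\mathbf 0$, the choice $b_l=\mathbf u^{\mathrm T}\boldsymbol\mu_l$ gives $Q(\mathbf u)=0$. This is the annihilation idea of Prony's method, and it avoids estimating the $F_j$.

**Algorithm 1**

1. Split the pooled sample into $\mathcal I_1$ and $\mathcal I_2$ by independent fair coin tosses.

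2. Compute $\widehat{\mathbf M}=(2/N)\sum_{\mathcal I_1}(\mathbf x\mathbf x^{\mathrm T}-\mathbf I)$ and $\widehat{\mathbf K}=(2/N)\sum_{\mathcal I_1}\mathbf x\mathbf T(Y)^{\mathrm T}$.

3. Let $q=\min(p,m+H)$. If $q=p$, set $\mathbf V=\mathbf I$. Otherwise, choose an orthonormal $\mathbf V\in\mathbb R^{p\times q}$ whose span contains the top $m$ eigenvectors of $\widehat{\mathbf M}$ and the columns of $\widehat{\mathbf K}$.

4. For $\mathbf z\in\mathbb C^q$, form $\widehat{\boldsymbol\Psi}(\mathbf z)=(2/N)\sum_{\mathcal I_2}\mathbf T(Y)\exp(\mathbf z^{\mathrm T}\mathbf V^{\mathrm T}\mathbf x-\mathbf z^{\mathrm T}\mathbf z/2)$. Substitute it into (2.3) to obtain $\widehat Q$.

5. Choose an orthonormal $\widehat{\mathbf G}\in\mathbb R^{q\times d}$ that minimizes $\max\{\widehat Q(\mathbf u):\|\mathbf u\|=1,\ \mathbf G^{\mathrm T}\mathbf u=\mathbf 0\}$. Return $\widehat{\mathbf B}=\mathbf V\widehat{\mathbf G}$.

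The last step is nonconvex, but its dimension is bounded independently of $p$ and $N$.

**Theorem 3.** *Fix $m\ge2$, $d$, $H$ and $c_0$. Uniformly over $d<p\le N$ and $0\le\delta\le c_0/(16m^2)$,*
$$\mathcal R_{\rm pool}\{\mathcal P(\delta)\}\asymp(p/N)^{1/2}+\min\{\delta,\ (p/N)^{1/4}+N^{-1/(4m-2)}\},$$
*with constants depending only on $m,d,H,c_0$. When the minimum equals $\delta$, the top $d$ left singular vectors of $N^{-1}\sum\mathbf x\mathbf T(Y)^{\mathrm T}$ attain the rate. Otherwise, Algorithm 1 attains it.*

There are thus three regimes. Pooling does not change the rate when $\delta\lesssim(p/N)^{1/2}$. For intermediate $\delta$, no pooled method improves on the order-$\delta$ bias of naive inverse regression. For larger $\delta$, the bias can be reduced, but only to $(p/N)^{1/4}+N^{-1/(4m-2)}$.

We do not have matching upper bounds for $\mathcal Q(\delta)$, for an unknown common covariance, or for growing $m$. The next examples show that some restrictions are unavoidable. In both, $d=1$, $p=2$, $Y\in\{-1,1\}$ with the two values in different slices, and (C1) and (C2) hold.

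**Example 1:** Take four nodes with identity covariance and means $(a_1,a_2)\in\{-1,1\}^2$. Let $E(Y\mid\mathbf x)=(\tanh X_1-a_1)/2$ at the corresponding node. Since $\sum_{a=\pm1}e^{at}(\tanh t-a)=0$, the pooled response is a fair sign independent of $\mathbf x$. Exchanging the coordinates gives the same pooled distribution with an orthogonal central subspace. Hence $\delta$ cannot be arbitrary in Theorem 3.

**Example 2:** Let $t$ and $s$ be the projections of $\mathbf x$ on two unit vectors at a small angle $\epsilon$. Node 2 is standard normal. Relative to it, node 1 has density $\kappa\exp\{(t-1)^2-(s-1)^2\}$, so it is normal with parameters within $O(\epsilon)$ of $(\mathbf 0,\mathbf I)$. The two pairs of regression functions
$$\big(e^{-(t-1)^2}/2,\ 0\big)\qquad\text{and}\qquad\big(0,\ \kappa e^{-(s-1)^2}/2\big)$$
give the same pooled distribution. Under the average condition (C2), identification can thus fail when means and covariances both vary, however little.

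## 3 Some Useful Lemmas

Let $\Phi$ and $\phi$ be the standard normal distribution and density functions, and let $E_0$ denote expectation under $\mathbf x=(X_1,\dots,X_p)^{\mathrm T}\sim N(\mathbf 0,\mathbf I)$. We use the Hermite–Genocchi bound: a divided difference of order $r$ is at most $1/r!$ times the largest modulus of the $r$th derivative on the convex hull of its points.

All lower bounds use *test models* of the following form. At node $j$, the predictor is normal with density $r_j$ relative to $N(\mathbf 0,\mathbf I)$, where $r_j$ does not depend on $X_2,\dots,X_d$. We take a unit vector $\boldsymbol\beta$ orthogonal to the coordinate vectors $\mathbf e_2,\dots,\mathbf e_d$, and links $f_j$. With $t=\boldsymbol\beta^{\mathrm T}\mathbf x_{i,j}$, we require
$$|f_j|\le1/10,\qquad E_0(r_j^2/r_l)\le1.01,\qquad s_j:=\frac{\mathrm{cov}\{f_j(t),t\}}{\mathrm{var}(t)}\ge\frac1{5000} \tag{3.1}$$
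for all $j$ and $l$. Draw $J$ uniformly from $\{1,\dots,d\}$, independently of $\mathbf x$. Then draw $S\in\{-1,1\}$ with conditional mean $f_j(\boldsymbol\beta^{\mathrm T}\mathbf x)$ if $J=1$, and $\Phi(X_J)/10$ otherwise. Let $Y$ be a fixed point of slice $J$ if $S=1$, and of slice $d+1$ if $S=-1$.

Condition (C1) holds with $\mathbf B=(\boldsymbol\beta,\mathbf e_2,\dots,\mathbf e_d)$. The first column of $\mathbf K_j$ is $s_j\boldsymbol\beta/(2d)$, and its $h$th column is $\mathbf e_h/(40d\sqrt\pi)$ for $2\le h\le d$. Thus (C2) holds for every $\mathbf K_j$ and for $\mathbf K$.

We reveal $(\mathbf x,J,S)$ to the estimator, which can only help it. Its law at node $j$ is $P_j$, and we write
$$\bar P=m^{-1}\sum_jP_j,\qquad\bar r=m^{-1}\sum_jr_j,\qquad A(\mathbf x)=m^{-1}\sum_jr_j(\mathbf x)f_j(\boldsymbol\beta^{\mathrm T}\mathbf x).$$
The chi-squared divergence between signs with means $f$ and $f'$ is $(f-f')^2/(1-f'^2)$. Two test models with the same $r_j$ therefore satisfy
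$$\chi^2(\bar P_+\|\bar P_-)\le2E_0\{(A_+-A_-)^2/\bar r\}. \tag{3.2}$$

A pooled sample contains exactly $n$ observations from each node, so it is not an independent sample from $\bar P$. The first lemma handles this.

**Lemma 1.** *Consider $L$ test models whose bases are at pairwise distance at least $\rho$. Suppose that either*

*(a) $L=2$ and $N\chi^2(\bar P_+\|\bar P_-)\le1/8$, or*

*(b) $L\ge16$ and, for some law $P_*$, all the models satisfy $N\chi^2(\bar P\|P_*)\le(\log L)/4$.*

*Then every pooled estimator has risk at least $\rho/8$ in one of the models. So does every estimator based on $N$ independent draws from $\bar P$.*

**Proof of Lemma 1:** Fix a model. By convexity, $1/\bar r\le m^{-1}\sum_l1/r_l$, so (3.1) gives
$$I:=m^{-1}\sum_j\chi^2(P_j\|\bar P)\le1.01\,(1+0.04/0.99)-1<0.051.$$
Let $\mathbb P$ be the law of the shuffled sample. We use the permanent bound of Han and Niles-Weed (2024), and include a proof.

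Let $p_1,\dots,p_N$ be the densities of the observations before shuffling, and let $\bar p$ be their average. The matrix $\mathbf G$ with entries $N^{-1}\int p_ip_l/\bar p$ is positive semidefinite and doubly stochastic. Its eigenvalues satisfy $\lambda_1=1$ and $\sum_{i\ge2}\lambda_i=I$. Expanding the squared likelihood ratio gives
$$1+\chi^2(\mathbb P\|\bar P^{\otimes N})=N^N\mathrm{perm}(\mathbf G)/N!.$$
Let $\mathbf Z$ be circular complex normal with covariance $\mathbf G$. Wick's formula and the arithmetic–geometric mean inequality yield
$$N^N\mathrm{perm}(\mathbf G)=N^NE\prod_i|Z_i|^2\le E\|\mathbf Z\|^{2N}=N!\sum_{a_1+\dots+a_N=N}\prod_i\lambda_i^{a_i}\le\frac{N!}{\prod_{i\ge2}(1-\lambda_i)}.$$
Hence $\chi^2(\mathbb P\|\bar P^{\otimes N})\le I/(1-I)<1/16$, and the total variation distance is less than $1/8$.

For independent samples, every test among the $L$ models has average error probability at least $3/8$. This follows from Pinsker's inequality under (a), and from Fano's inequality under (b). For shuffled samples, the average error is therefore at least $1/4$. Selecting the basis nearest to $\widehat{\mathbf B}$ gives a test that errs only if the loss is at least $\rho/2$. □

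The next lemma constructs links that hide a tilt. For $k\ge2$ and $\eta,\epsilon>0$, define
$$b_l=\eta\cos\frac{(l-1)\pi}{k-1},\qquad W(y)=\prod_{l=1}^k(y-b_l),\qquad\pi_l=\frac{W'(b_l)^{-2}}{\sum_iW'(b_i)^{-2}},\qquad\xi_l=\epsilon\sum_{i\ne l}\frac{Z_i}{b_l-b_i},$$
where the $Z_i$ are now independent standard exponential variables.

**Lemma 2.** *We have $1/4\le k\pi_l\le2$ and $\sum_{i\ne l}|b_l-b_i|^{-1}\le2k^2/\eta$. Suppose that $g'(t)=\int\widehat g(\omega)e^{\mathrm i\omega t}d\omega$ is a Schwartz function, and set*
$$\Delta(t,w)=\sum_{l=1}^k\pi_le^{b_lw}\{Eg(t+\epsilon w-\xi_l)-Eg(t+\xi_l)\}.$$
*Then, for all real $t$ and $w$,*
$$|\Delta(t,w)|\le\|\widehat g\|_{L^1}\,\epsilon\,(2\eta)^{2k-2}\,\frac{|w|^{2k-1}e^{\eta|w|}}{(2k-1)!}.$$

**Proof of Lemma 2:** The $b_l$ are Chebyshev points of the second kind. The values $|W'(b_l)|^{-1}$ are proportional to $1$ at interior points and to $1/2$ at the two ends (Berrut and Trefethen, 2004). Thus $(k-3/2)\pi_l$ equals $1$ or $1/4$, respectively, which gives the first claim. The product formula for a difference of cosines gives $|b_l-b_i|\ge2\eta(l-i)^2/(k-1)^2$, and the second claim follows by summation.

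For $\omega\ne0$, put $z=\mathrm i\epsilon\omega$. Then
$$Ee^{\mathrm i\omega\xi_l}=\prod_{i\ne l}\Big(1-\frac z{b_l-b_i}\Big)^{-1}=-\frac{zW'(b_l)}{W(b_l-z)},\qquad Ee^{-\mathrm i\omega\xi_l}=\frac{zW'(b_l)}{W(b_l+z)}.$$
Substitute these into
$$g(a)-g(a')=\int\widehat g(\omega)\frac{e^{\mathrm i\omega a}-e^{\mathrm i\omega a'}}{\mathrm i\omega}\,d\omega.$$
The fraction is bounded by $|a-a'|$, so Fubini's theorem applies. We obtain
$$\Delta(t,w)=\frac{\epsilon}{\sum_iW'(b_i)^{-2}}\int\widehat g(\omega)e^{\mathrm i\omega t}\sum_{l=1}^k\left\{\frac{e^{(b_l+z)w}}{W'(b_l)W(b_l+z)}+\frac{e^{b_lw}}{W'(b_l)W(b_l-z)}\right\}d\omega.$$
The denominators are the derivatives of $W(y)W(y-z)$ at its $2k$ distinct roots. The inner sum is therefore the divided difference of $y\mapsto e^{yw}$ at $b_1,\dots,b_k,b_1+z,\dots,b_k+z$. These points have real parts in $[-\eta,\eta]$, so its modulus is at most $|w|^{2k-1}e^{\eta|w|}/(2k-1)!$. Finally, $\{\sum_iW'(b_i)^{-2}\}^{-1}\le W'(b_1)^2\le(2\eta)^{2k-2}$. □

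The last two lemmas show that a tilt cannot be hidden to higher order. For a polynomial $R$, let $\|R\|_*$ be the largest modulus of its coefficients.

**Lemma 3.** *Let $c_0\in(0,1]$ and $\delta_0=c_0/(8m^2)$. Suppose that $g$ is entire, is real on $\mathbb R$, and satisfies*
$$|g(t)|\le\exp(\delta_0|\mathrm{Re}\,t|+|\mathrm{Im}\,t|^2/2),\qquad g'(0)\ge c_0-\delta_0.$$
*If $R\ne0$ is a real polynomial of degree at most $m^2$ with no nonreal root, then*
$$\sup_{|t|\le1}|R(\partial_t)g(t)|\ge c\|R\|_*,$$
*where $c>0$ depends only on $m$ and $c_0$.*

**Proof of Lemma 3:** Suppose not, and normalize $\|R\|_*=1$. By Montel's theorem, a sequence of counterexamples has a subsequential limit $(g,R)$ with $R(\partial_t)g=0$. The limit $g$ satisfies the same hypotheses, and $R\ne0$ has no nonreal root by Hurwitz's theorem. Hence $g$ is a real combination of the solutions $t^re^{\lambda t}$ of this equation, with $\lambda$ real. By separating repeated exponents, $g$ is a locally uniform limit on $\mathbb C$ of sums of at most $m^2$ real exponentials.

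Borwein and Erdélyi (1996) prove that every $f(t)=a_0+\sum_{i=1}^\nu a_ie^{\lambda_it}$, with real coefficients and exponents, satisfies
$$|f'(0)|\le(2\nu-1)\,\ell^{-1}\max_{[-\ell,\ell]}|f|\qquad\text{for all }\ell>0.$$
Take $\ell=1/\delta_0$ and pass to the limit. This gives $c_0-\delta_0\le(2m^2-1)e\delta_0$. Thus $c_0\le2em^2\delta_0<c_0$, a contradiction. □

**Lemma 4.** *Let $c_0\in(0,1]$ and $\delta\le c_0/(8m^2)$. For every model in $\mathcal P(\delta)$ and every unit vector $\mathbf u$,*
$$Q(\mathbf u)\ge c\|\mathbf B^{\mathrm T}\mathbf u\|^{2m-1},$$
*where $c>0$ depends only on $m$ and $c_0$.*

**Proof of Lemma 4:** Assume $\epsilon=\|\mathbf B^{\mathrm T}\mathbf u\|>0$. Write $\mathbf u=\epsilon\boldsymbol\beta+\gamma\mathbf v$, where $\gamma=(1-\epsilon^2)^{1/2}$, and $\boldsymbol\beta\in\mathrm{span}(\mathbf B)$ and $\mathbf v\perp\mathrm{span}(\mathbf B)$ are unit vectors. By (C2), some unit vector $\mathbf a$ has $\boldsymbol\beta^{\mathrm T}\mathbf K\mathbf a\ge c_0$. By (2.1),
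$$\psi(t,w):=\mathbf a^{\mathrm T}\boldsymbol\Psi(t\boldsymbol\beta+w\mathbf v)=\sum_{j=1}^me^{\nu_jw}\psi_j(t),$$
where $\nu_j=\mathbf v^{\mathrm T}\boldsymbol\mu_j\in[-1,1]$ and the $\psi_j$ are entire. The function $g(t)=\psi(t,0)$ satisfies the hypotheses of Lemma 3, by (2.2) and
$$g'(0)=\boldsymbol\beta^{\mathrm T}\mathbf K\mathbf a+m^{-1}\sum_j(\boldsymbol\beta^{\mathrm T}\boldsymbol\mu_j)\,\mathbf a^{\mathrm T}E\mathbf T(Y_{i,j})\ge c_0-\delta.$$

Let $\mathbf b$ attain the minimum in (2.3), and define
$$\Lambda(y,\zeta)=\prod_{l=1}^m(\gamma y+\epsilon\zeta-b_l),\qquad R(\zeta)=\prod_{j=1}^m\Lambda(\nu_j,\zeta).$$
The polynomial $R$ has degree $m^2$ and only real roots. For nonreal $\zeta$, let $D_r(\zeta)$ be the divided difference of $1/\Lambda(\cdot,\zeta)$ at $\nu_1,\dots,\nu_r$, with repetitions allowed. Put
$$U(y,\zeta)=R(\zeta)\sum_{r=1}^mD_r(\zeta)\prod_{i<r}(y-\nu_i).$$
The Leibniz rule for divided differences gives $\sum_{i\le r}D_i\,\Lambda[\nu_i,\dots,\nu_r]=0$ for $r\ge2$. By induction, $D_r(\zeta)\prod_{i\le r}\Lambda(\nu_i,\zeta)$ is a polynomial of degree at most $m(r-1)$. Thus $U$ is a polynomial, of degree less than $m$ in $y$ and at most $m^2$ in $\zeta$. Newton's interpolation formula gives
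$$U(\nu_j,\zeta)\Lambda(\nu_j,\zeta)=R(\zeta),\qquad j=1,\dots,m. \tag{3.3}$$

For real $y$ and $|\zeta-2\mathrm i|=1$, each factor of $\Lambda$ has imaginary part at least $\epsilon$. The $(r-1)$th derivative of $1/\Lambda$ in $y$ is then at most $C_m\epsilon^{-(m+r-1)}$ in modulus. Hence $|D_r(\zeta)|\le C_m\epsilon^{1-2m}$ on this circle for all $r\le m$. On polynomials of bounded degree, the supremum over the circle and $\|\cdot\|_*$ are equivalent norms. Consequently,
$$\|U\|_*\le C_m\epsilon^{1-2m}\|R\|_*. \tag{3.4}$$

The operator $\partial_w$ multiplies the $j$th term of $\psi$ by $\nu_j$. Therefore (3.3) implies
$$R(\partial_t)\psi=U(\partial_w,\partial_t)\,\Lambda(\partial_w,\partial_t)\psi.$$
By (2.3), $|\Lambda(\partial_w,\partial_t)\psi|\le Q(\mathbf u)$ when $|t|^2+|w|^2\le4$. Apply Cauchy's estimates on polydiscs of radius $1/2$ about $(t,0)$, $|t|\le1$. Together with (3.4) and Lemma 3, they give
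$$c\|R\|_*\le\sup_{|t|\le1}|R(\partial_t)g(t)|\le C_m\epsilon^{1-2m}\|R\|_*\,Q(\mathbf u).$$
Cancelling $\|R\|_*$ proves the lemma. □

## 4 Proof of Proposition 1

Let $\widehat{\mathbf B}$ contain the top $d$ left singular vectors of any $p\times H$ matrix $\widetilde{\mathbf K}$. Since $\mathbf K$ has rank $d$, every unit $\mathbf v\perp\mathrm{span}(\widehat{\mathbf B})$ satisfies $\|\mathbf v^{\mathrm T}\widetilde{\mathbf K}\|\le\|\widetilde{\mathbf K}-\mathbf K\|$. Also, $\|\mathbf v^{\mathrm T}\mathbf K\|\ge c_0\|\mathbf B^{\mathrm T}\mathbf v\|$. Hence
$$\mathrm{dist}(\widehat{\mathbf B},\mathbf B)\le(8d)^{1/2}\|\widetilde{\mathbf K}-\mathbf K\|/c_0. \tag{4.1}$$
The $j$th message is a U-statistic with mean $\mathbf K_j$ and kernel $\boldsymbol\Sigma_j^{-1}(\mathbf x-\mathbf x')\{\mathbf T(Y)-\mathbf T(Y')\}^{\mathrm T}/2$. Its mean squared Frobenius error is at most $Cp/n$. By independence, that of the average is at most $Cp/N$, and (4.1) applies. □

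## 5 Proof of Theorem 1

Let $\eta=\min\{\delta,c_1N^{-1/(4k-2)}\}$, where $c_1\le1/100$ is an absolute constant, and let $\epsilon=\eta/(4k^2)$. Define
$$\boldsymbol\beta_\pm=\gamma\mathbf e_1\pm(\epsilon/2)\mathbf e_p,\qquad\gamma=(1-\epsilon^2/4)^{1/2}. \tag{5.1}$$
The two corresponding bases are at distance at least $\epsilon$. With $w=X_p$, we have $\boldsymbol\beta_+^{\mathrm T}\mathbf x=\boldsymbol\beta_-^{\mathrm T}\mathbf x+\epsilon w$.

Divide the nodes into $k$ groups of sizes $m_l\in\{\lfloor m/k\rfloor,\lceil m/k\rceil\}$. For group $l$, put
$$r_l=\frac{e^{b_lw}}{E_0e^{b_lw}},\qquad\alpha_l=\frac{m\pi_l}{50\,m_l}E_0e^{b_lw}. \tag{5.2}$$
Its predictors are $N(b_l\mathbf e_p,\mathbf I)$ in both models. Lemma 2 gives $1/400\le\alpha_l\le0.09$. The model with direction $\boldsymbol\beta_\pm$ has links
$$f_l^\pm(t)=\alpha_lE\Phi(t\mp\xi_l).$$

We verify (3.1). The bound on the links is clear, and $E_0(r_l^2/r_i)=\exp\{(b_l-b_i)^2\}\le1.01$. Lemma 2 and Minkowski's inequality give $(E\xi_l^2)^{1/2}\le2^{-1/2}$. The index has unit variance and a mean $a$ with $|a|\le\eta$. By Stein's identity and Jensen's inequality,
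$$s_l=\frac{\alpha_l}{2\sqrt\pi}E\exp\{-(a\mp\xi_l)^2/4\}\ge\frac{\alpha_l}5\ge\frac1{2000}.$$
Thus both models are test models in $\mathcal P(\delta)$.

By (5.2), $A_+-A_-=\Delta(\boldsymbol\beta_-^{\mathrm T}\mathbf x,w)/50$, where $\Delta$ is formed from $g=\Phi$. Here $\|\widehat g\|_{L^1}\le1$, so Lemma 2 gives $|A_+-A_-|\le(2\eta)^{2k-1}e^{2|w|}$. Moreover, $1/\bar r\le2e^{|w|}$. By (3.2),
$$N\chi^2(\bar P_+\|\bar P_-)\le4N(2\eta)^{4k-2}E_0e^{5|w|}\le4(2c_1)^6E_0e^{5|w|}.$$
This is at most $1/8$ for a small absolute $c_1$. Lemma 1 gives the lower bound $\epsilon/8=\eta/(32k^2)$. □

## 6 Proof of Theorem 2

We apply Lemma 2 to the squared index. Let $\eta=\min\{\delta/3,c_1N^{-1/(4k-2)}\}$ and $\epsilon=c_2\eta$, where $c_1,c_2\le1/100$ depend only on $k$. Keep (5.1) and (5.2), but now take $w=2\gamma X_1X_p$. With $t_\pm=\boldsymbol\beta_\pm^{\mathrm T}\mathbf x$, we have $t_+^2=t_-^2+\epsilon w$.

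Group $l$ has mean zero and precision matrix $\mathbf I-2\gamma b_l(\mathbf e_1\mathbf e_p^{\mathrm T}+\mathbf e_p\mathbf e_1^{\mathrm T})$. Hence $\|\boldsymbol\Sigma_l-\mathbf I\|\le3\eta\le\delta$. Since $E_0e^{bw}=(1-4\gamma^2b^2)^{-1/2}$, the bounds on $\alpha_l$ still hold, and $E_0(r_l^2/r_i)\le(1-36\eta^2)^{-1}\le1.01$.

Fix a smooth nondecreasing $g_0$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Taking the product over ordered pairs, define
$$g=\prod_{i\ne i'}\Big(1-\frac{\epsilon}{b_i-b_{i'}}\partial\Big)g_0,\qquad g_l^\pm(u)=Eg(u\mp\xi_l).$$
These functions depend only on $k$ and $c_2$. For a standard exponential $Z$ and a smooth $h$ with $h$ and $h'$ bounded, integration by parts gives $E(h-ah')(u+aZ)=h(u)$. Each expectation defining $g_l^\pm$ therefore cancels $k-1$ factors of the product, and leaves a differential operator applied to $g_0$. It follows that $g_l^\pm$ vanishes on $(-\infty,1]$. We fix $c_2$ so small that $\sup|g_l^\pm-g_0|\le1/100$.

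Use the links $f_l^\pm(t)=\alpha_l1(t>0)g_l^\pm(t^2)$, which are bounded by $1/10$. The index is centered, with variance $\sigma^2\in[0.98,1.03]$. Therefore
$$s_l\ge\alpha_l\{\phi(\sqrt2/\sigma)-\phi(0)/100\}/\sigma\ge\alpha_l/8,$$
and (3.1) holds.

Let $\mathcal E=\{|\epsilon X_p|\ge1\}$. Outside $\mathcal E$, either $t_+$ and $t_-$ have the same sign, or both are less than one in absolute value. In either case,
$$A_+-A_-=1(t_->0)\,\Delta(t_-^2,w)/50.$$
On $\mathcal E$, we use $|A_+-A_-|\le\bar r/5$. Since $1/\bar r\le2e^{\eta|w|}$, Lemma 2 and (3.2) give
$$\chi^2(\bar P_+\|\bar P_-)\le C_k\eta^{4k-2}E_0\big(|w|^{4k-2}e^{3\eta|w|}\big)+\bar P_-(\mathcal E)\le C_k'\eta^{4k-2}.$$
The last step uses $|w|\le X_1^2+X_p^2$, and Markov's inequality for $X_p^{4k-2}$. For small $c_1$, Lemma 1 applies and gives the lower bound $\epsilon/8$. □

## 7 Proof of Theorem 3

Constants in this section may depend on $m,d,H$ and $c_0$.

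**The lower bound.** Theorem 1 with $k=m$ supplies the term $\min\{\delta,N^{-1/(4m-2)}\}$. It remains to obtain $(p/N)^{1/2}$ and, for $\delta>0$, $\min\{\delta,(p/N)^{1/4}\}$.

Suppose first that $p-d\ge5$. The unit sphere of $\mathrm{span}(\mathbf e_{d+1},\dots,\mathbf e_p)$ contains a $1/2$-separated set of size $L\ge2^{p-d-1}$, so $L\ge16$ and $\log L\ge cp$. For $\mathbf v$ in this set and $\eta\le1/100$, put
$$\boldsymbol\beta_{\mathbf v}=(1-\eta^2)^{1/2}\mathbf e_1+\eta\mathbf v,\qquad w=\mathbf v^{\mathrm T}\mathbf x.$$
The corresponding bases are $\eta/2$-separated. Let $P_*$ be the law with $r_j=1$, $\boldsymbol\beta=\mathbf e_1$ and $f_j=\Phi/50$.

The test models with $r_j=1$, direction $\boldsymbol\beta_{\mathbf v}$ and $f_j=\Phi/50$ satisfy $\chi^2(\bar P\|P_*)\le C\eta^2$, by (3.2). Taking $\eta=c(p/N)^{1/2}$ in Lemma 1(b) gives the first required term.

For the second, choose $\tau_1,\dots,\tau_m$ with average zero, average square one, and $|\tau_j|\le\sqrt2$. Two values with multiplicities $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ suffice. Keep the direction $\boldsymbol\beta_{\mathbf v}$, and set
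$$\boldsymbol\mu_j=\eta\tau_j\mathbf v,\qquad f_j=(\Phi-\tau_j\phi)/50.$$
At node $j$, the index $t$ is $N(\eta^2\tau_j,1)$, so $\tau_jE\{t\phi(t)\}\ge0$. Hence $s_j=Ef_j'(t)\ge E\phi(t)/50\ge1/250$. The other two requirements in (3.1) are immediate.

Regard $\bar r$ and $A$ as functions of $\eta$. At $\eta=0$ they equal $1$ and $\Phi(X_1)/50$. Their first derivatives there are
$$\frac wm\sum_j\tau_j=0\qquad\text{and}\qquad\frac wm\sum_j\{\tau_jf_j(X_1)+f_j'(X_1)\}=0.$$
Their second derivatives are bounded by $C(1+X_1^2+w^2)e^{|w|}$ for $0\le\eta\le1/100$. Under $P_*$, both values of $S$ have conditional probability at least $0.45$. Taylor's theorem thus gives $\chi^2(\bar P\|P_*)\le C\eta^4$. Taking $\eta=\min\{\delta/2,c(p/N)^{1/4}\}$ in Lemma 1(b) gives the second term.

If $p-d\le4$, then $(p/N)^{1/4}\le CN^{-1/(4m-2)}$, so Theorem 1 already covers the second term. The first follows from Lemma 1(a), using the models with $r_j=1$ and $\mathbf v=\pm\mathbf e_p$.

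**The upper bound.** The matrix $N^{-1}\sum\mathbf x\mathbf T(Y)^{\mathrm T}$ has mean
$$\mathbf K_0=\mathbf K+m^{-1}\sum_j\boldsymbol\mu_jE\mathbf T(Y_{i,j})^{\mathrm T}$$
and total variance at most $Cp/N$. Since $\|\mathbf K_0-\mathbf K\|\le\delta$, inequality (4.1) bounds the risk of the naive estimate by $C\{\delta+(p/N)^{1/2}\}$. It remains to show that Algorithm 1 has risk at most $C\{(p/N)^{1/4}+N^{-1/(4m-2)}\}$.

We first study the projection. Define
$$\mathbf M=m^{-1}\sum_j\boldsymbol\mu_j\boldsymbol\mu_j^{\mathrm T},\qquad\varepsilon_1=\|\widehat{\mathbf M}-\mathbf M\|,\qquad\varepsilon_2=\|\widehat{\mathbf K}-\mathbf K_0\|.$$
Both estimates are unbiased. A variance calculation gives $E\varepsilon_2\le C(p/N)^{1/2}$. For a fixed unit $\mathbf v$, the quantity $\mathbf v^{\mathrm T}\widehat{\mathbf M}\mathbf v$ is an average of $N$ independent variables with bounded sub-exponential norms. Bernstein's inequality and a $1/4$-net of size at most $9^p$ give $E\varepsilon_1\le C(p/N)^{1/2}$, because $p\le N$.

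The matrix $\mathbf M$ has rank at most $m$. For any unit $\mathbf v\perp\mathrm{span}(\mathbf V)$, Weyl's inequality gives $\mathbf v^{\mathrm T}\widehat{\mathbf M}\mathbf v\le\varepsilon_1$, and so $\mathbf v^{\mathrm T}\mathbf M\mathbf v\le2\varepsilon_1$. Since $\mathbf v^{\mathrm T}\widehat{\mathbf K}=\mathbf 0$,
$$c_0\|\mathbf B^{\mathrm T}\mathbf v\|\le\|\mathbf v^{\mathrm T}\mathbf K\|\le\varepsilon_2+m^{-1}\sum_j|\mathbf v^{\mathrm T}\boldsymbol\mu_j|\le\varepsilon_2+(2\varepsilon_1)^{1/2}.$$
Thus $\rho=\|(\mathbf I-\mathbf V\mathbf V^{\mathrm T})\mathbf B\|$ satisfies
$$E\rho\le C(p/N)^{1/4}. \tag{7.1}$$

Next, condition on the split and on the observations in $\mathcal I_1$. Let $\boldsymbol\Psi_V$ and $Q_V$ be the population transform and criterion of $(\mathbf V^{\mathrm T}\mathbf x,Y)$. For $\|\mathbf z\|\le4$, the conditional variance of $\widehat{\boldsymbol\Psi}(\mathbf z)$ is at most $C/N$. Its conditional bias is at most $C\sum_j|2n_j/N-1/m|$, where $n_j\sim\mathrm{Bin}(n,1/2)$ counts the observations from node $j$ in $\mathcal I_2$. Unconditionally, therefore, $E\|\widehat{\boldsymbol\Psi}(\mathbf z)-\boldsymbol\Psi_V(\mathbf z)\|^2\le C/N$.

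By the mean value inequality for holomorphic functions, $|\widehat{\boldsymbol\Psi}-\boldsymbol\Psi_V|_3^2$ is at most $C$ times the integral of the squared error over $\|\mathbf z\|\le4$. Cauchy's estimates then give
$$\varepsilon_3:=\sup_{\|\mathbf u\|=1}|\widehat Q(\mathbf u)-Q_V(\mathbf u)|\le C|\widehat{\boldsymbol\Psi}-\boldsymbol\Psi_V|_3,\qquad E\varepsilon_3\le CN^{-1/2}. \tag{7.2}$$

Suppose that $\rho\le1/2$. All $d$ singular values of $\mathbf V^{\mathrm T}\mathbf B$ then exceed $1/2$. Let $\mathbf G$ be an orthonormal basis of its span, and $\mathbf G_\perp$ one of the complement in $\mathbb R^q$. The columns of $\mathbf V\mathbf G_\perp$ are orthogonal to those of $\mathbf B$ and $\mathbf V\mathbf G$. Within each node, $\mathbf G_\perp^{\mathrm T}\mathbf V^{\mathrm T}\mathbf x$ is therefore independent of $(\mathbf G^{\mathrm T}\mathbf V^{\mathrm T}\mathbf x,Y)$.

The projected data thus satisfy (C1) with basis $\mathbf G$, identity covariances, and means of norm at most $\delta$. Their signal matrix is $\mathbf V^{\mathrm T}\mathbf B\mathbf B^{\mathrm T}\mathbf K$, which satisfies (C2) with $c_0/2$. Since $\delta\le(c_0/2)/(8m^2)$, Lemma 4 applies to them.

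The criterion $Q_V$ vanishes on unit vectors orthogonal to $\mathbf G$, so the minimum in Step 5 is at most $\varepsilon_3$. Every unit $\mathbf u$ orthogonal to $\widehat{\mathbf G}$ consequently satisfies
$$c\|\mathbf G^{\mathrm T}\mathbf u\|^{2m-1}\le Q_V(\mathbf u)\le2\varepsilon_3.$$
In addition, $\mathrm{dist}(\mathbf V\mathbf G,\mathbf B)\le(2d)^{1/2}\rho$. Hence
$$\mathrm{dist}(\widehat{\mathbf B},\mathbf B)\le C\{\rho+\varepsilon_3^{1/(2m-1)}\}.$$
This also holds when $\rho>1/2$, because the loss never exceeds $(2d)^{1/2}$. Taking expectations, and using (7.1), (7.2) and Jensen's inequality, gives the required bound. □
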